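\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newenvironment{prf}{\smallbreak\noindent{\it Proof: }}{\hfill$\Box$\smallbreak}
\newcommand{\tx}{\tilde x}
\newcommand{\tu}{\tilde u}
\newcommand{\ty}{\tilde y}
\newcommand{\tE}{\tilde E}
\newcommand{\dtx}{\dot{\tilde x}}
\newcommand{\dtE}{\dot{\tilde E}}

\title{\LARGE\bf Identification of Stable Limit Cycles via Tight Convex Bounds\\ on Nonlinear Orbital Simulation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a convex identification method for oscillating systems whose objective bounds the nonlinear orbital simulation error and the timing error of every feasible model. It improves the transverse robust identification error of Manchester, Tobenkin and Wang, which bounds a linearized error, up to an unknown weight and under an assumption on the unknown model. When the record forms a loop, our constraints also guarantee a unique, exponentially stable limit cycle in a tube around it. Every system with an exponentially stable cycle is feasible if the record lies in its basin and has uniformly small equation error. At such a system our bound on the state and timing error is within a constant factor of the true error, whatever the length of the record. The bound also attains, to any accuracy, the best possible gain from equation error to state error. We prove that no convex bound can be tight at every stable oscillator without a smallness condition. For sampled data the method is a semidefinite program whose size is linear in the number of samples.
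\end{abstract}

\section{Introduction}

A model of a self-sustained oscillator drifts out of phase with the system it describes. Its quality should therefore be judged after a reparametrization of time. Manchester, Tobenkin and Wang \cite{MTW} introduced this {\em orbital simulation error}, and a convex surrogate for it called the transverse robust identification error (TRIE). Several approximations separate the two, so a small TRIE certifies neither an accurate simulation nor a limit cycle.

This paper contributes a convex program, over a model class containing that of \cite{MTW}, which:
\begin{itemize}
\item bounds the nonlinear orbital simulation error of every feasible model, with no assumption on the quality of the fit (Theorem \ref{thm:bound}),
\item returns a model whose error is within a horizon-independent factor of that of any stable oscillator which approximately explains the record, with no excitation condition (Theorem \ref{thm:tight}),
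\item approaches the best gain from equation error to simulation error that any method can achieve with uniformly smooth models (Theorem \ref{thm:optimal}),
\item enforces existence and stability of a limit cycle exactly (Theorem \ref{thm:cycle}).
\end{itemize}
The second and third results need the equation error to be uniformly small. Theorem \ref{thm:obstruction} shows that a convex bound cannot be tight at all stable oscillators without some such condition.

\subsection{Identification of Oscillators}

The robust identification error \cite{CDC10} and its Lagrangian refinements \cite{TMM} are convex bounds on nonlinear simulation error. Related bounds on equation error appear in \cite{UM}. These works use incrementally stable models, which cannot oscillate autonomously.

For oscillators, \cite{Ozan} uses kernel regression to estimate the linearized transverse dynamics about a known cycle. Orbitally stable models are fitted by nonconvex optimization in \cite{Stolzle} and \cite{Hanke}. Li and Matzakos \cite{LM} prove nonlinear long-horizon bounds for a trained neural model, given one-period accuracy and a contracting return map. To our knowledge, no earlier convex method bounds the nonlinear orbital error of the model it returns, or compares that error with the best attainable.

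\subsection{Orbital Stability and Time Reparametrization}

Manchester and Slotine \cite{MS} showed that transverse contraction of a {\em given} system is a convex condition on the metric. They also interpreted the time reparametrization as a control input. We choose this input in advance, as a feedback law computed from the data alone. The reparametrized dynamics are then linear in the model, and the model and metric can be sought together.

Several ingredients are borrowed. Feedback on a path variable is used in maneuvering control \cite{Skjetne}, and feedback on speed synchronizes oscillators in \cite{Stolzle}. Our timing penalty is that of least squares shadowing \cite{LSS}. We treat a velocity as a bounded parameter as in \cite{Wu}, and use invariant tubes as in \cite{funnels}. The use of fixed Lagrange multipliers follows \cite{TMM}, and filtering of equation error is classical \cite{Young}.

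\subsection{Paper outline}

Section \ref{sec:prob} states the problem and Section \ref{sec:trie} recalls the TRIE. Section \ref{sec:bound} proves the new bound, and Section \ref{sec:tight} studies its tightness. Section \ref{sec:cycle} treats limit cycles, Section \ref{sec:sdp} gives the semidefinite program, and Section \ref{sec:ex} works an example. Section \ref{sec:conc} concludes. The appendix constructs the metric used in Section \ref{sec:tight}.

\section{Problem Statement}\label{sec:prob}

A {\em record} consists of a state $\tx(t)\in\mathbb R^n$, an input $\tu(t)$ and an output $\ty(t)$ on $[0,T]$. The state is continuous and piecewise $C^1$, and the other two signals are piecewise continuous. At break points, conditions apply to both one-sided limits. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2[0,T]$, and a prime for the transpose.

\subsection{Model Class}

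We consider models
\begin{equation}\label{eq:model}
E(x)\dot x=f(x,u),\qquad y=g(x,u),
\end{equation}
with $E,f,g$ smooth and $E(x)=E(x)'>0$ for all $x$. The derivative of $E$ at $x$ in the direction $z$ is written $E_{[z]}(x)$.

The models of \cite{MTW} have the form $E_0(x)\dot x=f_0(x,u)$, where $E_0$ is a nonsingular Jacobian. Multiplying by $E_0'$ puts them in the form \eqref{eq:model}, and keeps polynomial models polynomial.

\subsection{Optimization Objective}

Let $R_T$ be the set of continuous, piecewise $C^1$ functions $\tau$ on $[0,T]$ with $\tau(0)=0$ and $\dot\tau>0$. For $\tau\in R_T$, the reparametrized simulation $\xi(t)=x(\tau(t))$ solves
\begin{equation}\label{eq:xi}
E(\xi)\dot\xi=\dot\tau f(\xi,\tu),\qquad \xi(0)=\tx(0).
\end{equation}
For a constant input, $x$ is the ordinary open-loop simulation. For a varying input, \eqref{eq:xi} means that the input is reparametrized together with the output: $u(\tau(t))=\tu(t)$.

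Given a weight $\beta\ge0$, the {\em orbital simulation error} is
\begin{equation}\label{eq:ose}
\mathfrak E_\tau=\int_0^T |g(\xi,\tu)-\ty|^2+\beta(\dot\tau-1)^2\,dt ,
\end{equation}
and is infinite if $\xi$ does not exist on $[0,T]$. We wish to make $\inf_\tau\mathfrak E_\tau$ small by choice of $E,f,g$. The source of the data need not belong to the model class.

\section{Identification via Transverse Robust Identification Error}\label{sec:trie}

The main bound of \cite[Theorem 1]{MTW} comes from a dissipation inequality on the hyperplanes orthogonal to $\dtx(t)$, for a constant input. It has three limitations.
\begin{enumerate}
\item It concerns the model linearized about the data.
\item It assumes that the simulation crosses these hyperplanes monotonically, which the optimization does not enforce.
\item Its right-hand side contains the weight $\dot\tau$. This depends on the unknown model and is replaced by $1$ in the objective.
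\end{enumerate}
In addition, the hypotheses of the limit cycle result \cite[Theorem 3]{MTW} are imposed only approximately. Transversality is taken from the data instead of the model, contraction is imposed only at data points, and invariance is not imposed.

Keeping the simulation exactly on a hyperplane makes $\dot\tau$ a nonlinear function of the model. We avoid this by letting the simulation leave the hyperplane, and steering it back with a phase-locked loop.

\section{Phase-Locked Robust Identification Error}\label{sec:bound}

Fix a loop gain $k\ge0$, a tube radius $r>0$, a velocity bound $s>0$, a rate $\lambda>0$ and a multiplier $\mu>0$. We require $kr|\dtx(t)|\le\frac12$ for all $t$, a condition that does not involve the model. For a deviation $|\Delta|\le r$ put
\[
x=\tx(t)+\Delta,\qquad v(t,\Delta)=1-k\,\dtx(t)'\Delta\in[\tfrac12,\tfrac32].
\]
The {\em locked system} is
\begin{equation}\label{eq:locked}
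E(\xi)\dot\xi=v(t,\xi-\tx)\,f(\xi,\tu).
\end{equation}
It slows the model when it leads the data and speeds it up when it lags.

The decision variables are $E,f,g$, a scalar $c>0$, and a continuous, piecewise $C^1$ signal $\nu(t)\in\mathbb R^n$ with $\nu(0)=0$. The signal $\nu$ will absorb rapidly varying equation error. Write $\tE(t)=E(\tx(t))$ and define
\begin{align*}
\rho(t,\Delta)&=v f(x,\tu)-E(x)\dtx,\\
q(t,\Delta,p)&=\dtE\Delta+\rho+(\tE-E(x))p .
\end{align*}
Both are linear in $(E,f)$. Along \eqref{eq:locked}, with $\Delta=\xi-\tx$, we have
\begin{equation}\label{eq:ident}
E(\xi)\dot\Delta=\rho,\qquad \frac{d}{dt}(\tE\Delta)=q(t,\Delta,\dot\Delta).
\end{equation}

We impose the following constraints for all $t\in[0,T]$ and $|\Delta|\le r$:
\begin{align}
&p'(\rho-E(x)p)\le0,\qquad p'(\nu-\tE p)\le 0 &&\text{for }|p|=s,\tag{C1}\\
&r^2\tE>cI,\qquad 2\Delta'q-\Delta'\dtE\Delta+\lambda(\Delta'\tE\Delta-c)\le0 &&\text{for }|p|\le s,\tag{C2}\\
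&\delta'\Big(2\frac{\partial\rho}{\partial\Delta}+E_{[\dtx+p]}(x)+\lambda E(x)\Big)\delta-2\delta'E_{[\delta]}(x)p\le0 &&\text{for }|p|\le s,\ |\delta|=1.\tag{C3}
\end{align}
The first bounds $\dot\Delta$, so that it can be replaced by a free variable $p$. The second traps the locked system in the ellipsoids
\[
\Omega_t=\{\tx(t)+\Delta:\ \Delta'\tE(t)\Delta\le c\}.
\]
The third makes it contracting there, and is needed only in Section \ref{sec:cycle}.

\subsection{Simulation Error Bound}

\begin{defn}
Let $\ell=|g(x,\tu)-\ty|^2+\beta(v-1)^2$ and
\[
W=2(\Delta+m)'(q+\dot\nu)-(\Delta+m)'\dtE(\Delta+m)+\mu\, m'(\nu-\tE m).
\]
The {\em phase-locked robust identification error} is
\[
J=\int_0^T\ \max_{|\Delta|\le r,\ |p|\le s,\ |m|\le s}\{\ell+W\}\ dt .
\]
\end{defn}

\begin{thm}\label{thm:bound}
The constraints (C1)--(C3) are linear, and $J$ is convex, in $(E,f,g,c,\nu)$. If (C1) and (C2) hold, then there is $\tau\in R_T$ with $\frac12\le\dot\tau\le\frac32$ for which the simulation \eqref{eq:xi} exists on $[0,T]$, satisfies $|\xi(t)-\tx(t)|<r$, and obeys
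\[
\mathfrak E_\tau\le J .
\]
\end{thm}

\begin{prf}
The factor $v$ does not depend on the decision variables. Hence the constraints and $W$ are linear in them, and $\ell$ is convex. Maxima and integrals preserve convexity.

Suppose that $M>0$ and that $p'(z-Mp)\le0$ whenever $|p|=s$. Then $|M^{-1}z|\le s$. Otherwise $p=\theta M^{-1}z$ would have length $s$ for some $\theta\in(0,1)$, and would give $\theta(1-\theta)z'M^{-1}z>0$. So (C1) implies
\begin{equation}\label{eq:vel}
|E(x)^{-1}\rho|\le s,\qquad |\tE^{-1}\nu|\le s .
\end{equation}

Take a solution of \eqref{eq:locked} starting in $\Omega_{t_0}$ at time $t_0$. As long as $|\Delta|\le r$, \eqref{eq:ident} and \eqref{eq:vel} allow us to put $p=\dot\Delta$ in (C2). This gives
\[
\frac{d}{dt}(\Delta'\tE\Delta-c)\le-\lambda(\Delta'\tE\Delta-c).
\]
Thus $\Delta'\tE\Delta\le c$ persists, and it forces $|\Delta|<r$. The solution therefore exists up to time $T$ and satisfies $\xi(t)\in\Omega_t$.

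Now start from $\xi(0)=\tx(0)$, and define $\tau$ by $\dot\tau=v(t,\Delta(t))$. Then $\xi$ solves \eqref{eq:xi}. Consider the storage function
\[
V=(\tE\Delta+\nu)'\tE^{-1}(\tE\Delta+\nu).
\]
Choose $p=\dot\Delta$ and $m=\tE^{-1}\nu$, both admissible by \eqref{eq:vel}. The last term of $W$ vanishes, and \eqref{eq:ident} gives $\dot V=W$. Since $V(0)=0$, integration yields $\mathfrak E_\tau+V(T)\le J$, and $V(T)\ge0$.
\end{prf}

\begin{rem}
In \cite{MTW} the error is integrated against $d\tau$. Replacing $\ell$ by $v\ell$ bounds that version and preserves convexity. For $\beta>0$ the theorem also bounds the phase drift: $|\tau(t)-t|\le\sqrt{tJ/\beta}$.
\end{rem}

\subsection{The Proposed Optimization}

We minimize $J$ subject to (C1)--(C3). With several records, the variables $E,f,g,c$ are shared, each record has its own $\nu$, and the objectives are added.

\section{Tightness of the Convex Bound}\label{sec:tight}

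We now compare the program with an arbitrary smooth {\em reference system} $\dot x=a(x,u)$, $y=h(x,u)$. This system is unknown to the program and need not have generated the data.

\begin{ass}\label{ass:ref}
The compact set $K$ is forward invariant for $\dot x=a(x,u_0)$, where $u_0$ is constant. Each solution in $K$ converges either to an equilibrium with Hurwitz Jacobian, or to a periodic orbit with $n-1$ Floquet multipliers inside the unit circle.
\end{ass}

Every compact subset of the basin of an exponentially stable cycle lies in such a set $K$. The assumption therefore covers large transients, and it allows several attractors.

The equation errors of the reference system are
\[
d=\dtx-a(\tx,\tu),\qquad \eta=\ty-h(\tx,\tu).
\]
Its state and timing error is
\[
\mathfrak D=\inf_{\tau\in R_T}\big\{\|\xi-\tx\|^2+\|\dot\tau-1\|^2\big\},
\qquad \dot\xi=\dot\tau a(\xi,\tu),\quad \xi(0)=\tx(0).
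\]
Define
\[
A=\frac{\partial a}{\partial x},\qquad A_k=A-kaa',\qquad
H=\begin{bmatrix}\partial h/\partial x\\ \sqrt\beta\,k\,a'\end{bmatrix}.
\]
Along a solution $x(t)$ in $K$ with input $u_0$, consider
\begin{equation}\label{eq:lin}
\dot\delta=A_k(x(t))\delta+w .
\end{equation}
Let $\gamma_k$ be the supremum of $\|H\delta\|/\|w\|$ over all such solutions, all horizons and all $w\ne0$, with $\delta(0)=0$. It is finite for $k>0$ by Lemma \ref{lem:metric} in the appendix.

Since $\frac{d}{dt}a=Aa$, differentiation shows that if $\delta$ solves \eqref{eq:lin}, then
\begin{equation}\label{eq:shift}
\delta_0=\delta+k\,a\int_0^t a'\delta\,dt\qquad\text{solves}\qquad\dot\delta_0=A\delta_0+w .
\end{equation}
So the loop changes the linearized dynamics only along the flow.

\subsection{Comparison with a Stable Reference System}

\begin{thm}\label{thm:tight}
Let Assumption \ref{ass:ref} hold, and let $k>0$ and $\gamma>\gamma_k$. There are a polynomial matrix $E_\star>0$ and constants $c_0,C>0$ with the following property. Take parameters with $s,\lambda,1/\mu\le c_0$ and $r\le c_0s$. Take any record, of any length, such that for all $t$
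\begin{equation}\label{eq:small}
\operatorname{dist}(\tx,K)\le c_0,\qquad|\tu-u_0|\le c_0,\qquad|d|\le c_0\sqrt\lambda\,r .
\end{equation}
Then for each $\theta>0$ the representation $E=(1+\theta)E_\star$, $f=Ea$, $g=h$ of the reference system satisfies (C1)--(C3), for some $c$ and $\nu$, with
\begin{equation}\label{eq:oracle}
J\le(1+\theta)\min\big\{\gamma^2\|d\|^2,\ C\mu\,\mathfrak D\big\}+(1+\theta^{-1})\|\eta\|^2 .
\end{equation}
The level $c$ does not depend on the record. If $\eta=0$, one may take $\theta=0$ and omit the last term.
\end{thm}

In particular, suppose that the output is the state and that $\beta=1$. Then $\mathfrak D$ is the true orbital simulation error of the reference system, and at that system
\[
\mathfrak D\le J\le C\mu\,\mathfrak D .
\]
Minimizing $J$ can only lower this value. By Theorem \ref{thm:bound}, the identified model then has true error at most $C\mu\mathfrak D$.

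\begin{prf}
Take $E_\star\ge e_0I$ and $\alpha$ from Lemma \ref{lem:metric}. By continuity, its inequality \eqref{eq:metric} holds with $3\alpha$ in place of $4\alpha$ on a compact neighborhood $\mathcal N$ of $K\times\{u_0\}$. Constants in $O(\cdot)$ will depend only on $k,\beta,\gamma,\alpha,e_0$ and on $C^2$ bounds for $a,h,E_\star$ within distance $1$ of $\mathcal N$.

We decrease $c_0\le1$ finitely many times. To begin with, it ensures $(\tx,\tu)\in\mathcal N$ and $kr|\dtx|\le\frac12$. Note that $|d|\le r\le s$. Until the last step, take $E=E_\star$, $f=Ea$ and $c=e_0r^2/2$. Evaluate $A_k$ and $H$ at $(\tx,\tu)$.

{\em 1) Expansions.} We have $\rho=E(x)b$, where $b=va(x,\tu)-\dtx$. Substituting $\dtx=a(\tx,\tu)+d$ gives
\[
b=A_k\Delta-d+O(s|\Delta|)=O(r),\qquad \frac{\partial\rho}{\partial\Delta}=\tE A_k+O(s),\qquad \dtE=E_{[a]}(\tx)+O(s).
\]
For any vector $w$, and for $|p|\le s$, it follows that
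\[
q_w:=q+\tE(d+w)=\dtE\Delta+\tE(A_k\Delta+w)+O(s|\Delta|).
\]
Also
\[
\ell_0:=|h(x,\tu)-h(\tx,\tu)|^2+\beta(v-1)^2=|H\Delta|^2+O(s|\Delta|^2).
\]
For small $c_0$, inequality \eqref{eq:metric} therefore gives
\begin{equation}\label{eq:key}
\ell_0+2\Delta'q_w-\Delta'\dtE\Delta\le\gamma^2|w|^2-2\alpha(|\Delta|^2+|w|^2).
\end{equation}

{\em 2) Feasibility.} Let $\nu=\tE m^\star$, where $m^\star$ is continuous and piecewise $C^1$, with $m^\star(0)=0$ and $|m^\star|\le2r$. Both expressions in (C1) are at most $O(rs)-e_0s^2$, which is negative for small $c_0$.

The first part of (C2) holds by the choice of $c$. For the second, use \eqref{eq:key} with $w=-d$, so that $q_w=q$. For small $c_0$ we have $\lambda\tE\le2\alpha I$, and the expression is at most
\[
\gamma^2|d|^2-\lambda c\le\lambda r^2(\gamma^2c_0^2-e_0/2)<0 .
\]

The expression in (C3) equals $\delta'(E_{[a]}(\tx)+2\tE A_k)\delta+O(s+\lambda)$. By \eqref{eq:metric} with $w=0$, it is at most $-\alpha$ for small $c_0$. All these margins are independent of the record.

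{\em 3) The integrand.} Take $w=\tE^{-1}\dot\nu-d$, so that $q_w=q+\dot\nu$. Then
\[
W=2\Delta'q_w-\Delta'\dtE\Delta+O\big(|m|(|\Delta|+|w|+|m|)\big)+\mu\, m'\tE(m^\star-m).
\]
The last term is at most $\frac\mu2(m^{\star\prime}\tE m^\star-e_0|m|^2)$. For large $\mu$, its negative part and the margin in \eqref{eq:key} absorb the $O(\cdot)$ term. Hence
\[
\ell_0+W\le\gamma^2|w|^2+\tfrac\mu2m^{\star\prime}\tE m^\star .
\]
Since $w=\dot m^\star-d+O(|m^\star|)$, there is a constant $C_1$ such that
\begin{equation}\label{eq:point}
\ell_0+W\le
\begin{cases}\gamma^2|d|^2&\text{if }m^\star\equiv0,\\
C_1\mu\big(|m^\star|^2+|\dot m^\star-d|^2\big)&\text{in general.}\end{cases}
\end{equation}

{\em 4) Filtering.} Let $\dot m^\star=d-m^\star$ with $m^\star(0)=0$. Then $|m^\star|\le r$, and the second bound in \eqref{eq:point} is $2C_1\mu|m^\star|^2$. We claim that $\|m^\star\|^2=O(\mathfrak D)$.

Take any $\tau\in R_T$ for which the reference simulation $\xi$ exists on $[0,T]$, and put $\varphi=|\tx-\xi|+|\dot\tau-1|$. Fix a smooth map $\chi:\mathbb R^n\to\mathbb R^n$ that is the identity near $0$ and vanishes outside the unit ball. Let $z=\chi(\tx-\xi)$.

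Where $|\tx-\xi|\le1$, we have $\dtx-\dot\xi=d+O(\varphi)$, and the Jacobian of $\chi$ is $I+O(\varphi)$ and bounded. Elsewhere $z=\dot z=0$ and $|d|\le1\le\varphi$. In both cases $z$ and $\dot z-d$ are $O(\varphi)$. Now
\[
\frac{d}{dt}(m^\star-z)=-(m^\star-z)+(d-\dot z-z),
\]
with zero initial value. This filter has $L^2$ gain at most one, so $\|m^\star\|=O(\|\varphi\|)$. Taking the infimum over $\tau$ proves the claim.

{\em 5) Scaling.} Multiply $E,f,c,\nu$ by $1+\theta$. This preserves the constraints and multiplies $W$ by $1+\theta$. Moreover $\ell\le(1+\theta)\ell_0+(1+\theta^{-1})|\eta|^2$. Integrating \eqref{eq:point}, for the better of the two choices of $m^\star$, gives \eqref{eq:oracle}.
\end{prf}

\begin{rem}
If $a$ and $h$ are polynomial, then so is the feasible model, and its degree does not depend on the record. Otherwise, approximate them by polynomials in $C^2$. Steps 1--3 use only \eqref{eq:metric} and $C^2$ bounds, so their constants can be kept uniform. After halving $c_0$, we obtain \eqref{eq:oracle} for polynomial models, with $\|d\|$, $\sqrt{\mathfrak D}$ and $\|\eta\|$ each increased by $\epsilon\sqrt T$. Here $\epsilon>0$ is arbitrary, and the degree depends on $\epsilon$ but not on the record.
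\end{rem}

\subsection{Optimality of the Gain}

In this subsection the output is the state, $\beta=0$, and $K$ contains no equilibrium. Let $\Pi=I-aa'/|a|^2$. The {\em transverse gain} $\gamma_\perp$ is the supremum of $\|\Pi\delta\|/\|w\|$ over all solutions in $K$, horizons and inputs, where $\dot\delta=A\delta+w$ and $\delta(0)=0$.

\begin{thm}\label{thm:optimal}
Let Assumption \ref{ass:ref} hold in this setting.
\begin{enumerate}
\item As $k\to\infty$, we have $\gamma_\perp\le\gamma_k\le\gamma_\perp+O(1/k)$. Thus Theorem \ref{thm:tight} applies to every $\gamma>\gamma_\perp$ for large $k$.
\item Let $0<\gamma<\gamma_\perp$. There are pairs of records $\tx_\pm$, indexed by $\epsilon>0$, with a common initial state and input $u_0$. Their distances from $K$ and their equation errors $d_\pm$ tend uniformly to zero with $\epsilon$. For each $L$ and all sufficiently small $\epsilon$,
\[
\sum_\pm\|y\circ\tau_\pm-\tx_\pm\|^2>\gamma^2\sum_\pm\|d_\pm\|^2
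\]
for every curve $y:[0,\infty)\to\mathbb R^n$ with $|\dot y|,|\ddot y|\le L$, and all $\tau_\pm\in R_T$ with $\dot\tau_\pm\le L$.
\end{enumerate}
\end{thm}

A deterministic model produces the same output curve $y$ for both records. So under these regularity bounds no method, convex or not, and no model order can guarantee a gain below $\gamma_\perp$.

\begin{prf}
1) By \eqref{eq:shift}, the component $\Pi\delta$ of the solution of \eqref{eq:lin} does not depend on $k$. This gives the lower bound. The scalar $\sigma=a'\delta$ obeys
\[
\dot\sigma=-k|a|^2\sigma+a'(A+A')\delta+a'w .
\]
Substitute $\delta=\Pi\delta+\sigma a/|a|^2$, multiply by $\sigma$ and integrate. Since $|a|$ is bounded below on $K$, we obtain $\|\sigma\|=O(1/k)(\|\Pi\delta\|+\|w\|)$ for large $k$. The upper bound follows.

2) Choose a solution $x$ in $K$, a horizon $T$ and a continuous $w$ with $\|\Pi\delta\|>\gamma\|w\|$, where $\dot\delta=A\delta+w$ and $\delta(0)=0$. Put $\tx_\pm=x\pm\epsilon\delta$. Then $d_\pm=\pm\epsilon w+O(\epsilon^2)$.

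Suppose that the inequality fails along a sequence $\epsilon\to0$, for curves $y_\epsilon$. The functions $y_\pm=y_\epsilon\circ\tau_\pm$ are uniformly Lipschitz and satisfy $\|y_\pm-x\|=O(\epsilon)$. Hence they converge uniformly to $x$. Along a subsequence, $y_\epsilon\to y_0$ in $C^1[0,LT]$ and $\tau_+\to\tau_0$ uniformly, where $\tau_0$ is $L$-Lipschitz.

We have $y_0\circ\tau_0=x$, so $\dot\tau_0\,\dot y_0(\tau_0)=a(x)$ almost everywhere. By continuity, $\dot y_0(\tau_0(t))$ is parallel to $a(x(t))$ for every $t$, with length at least $\min_K|a|/L$. With $\vartheta=\tau_--\tau_+$, Taylor's formula gives, uniformly in $t$,
\[
y_--y_+=\vartheta\,[\dot y_0(\tau_0)+o(1)+O(\vartheta)].
\]
The left side tends uniformly to zero, and $\vartheta$ is continuous with $\vartheta(0)=0$. So for small $\epsilon$, $|\vartheta|$ cannot reach any fixed small positive value. Thus $\vartheta\to0$ uniformly, and $|\Pi(y_--y_+)|=o(1)|y_--y_+|$.

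It follows that $\|\Pi(y_--y_+)\|=o(\epsilon)$, and hence
\[
2\epsilon\|\Pi\delta\|\le\sum_\pm\|y_\pm-\tx_\pm\|+o(\epsilon)\le2\epsilon\gamma\|w\|+o(\epsilon).
\]
This contradicts the choice of $w$.
\end{prf}

\subsection{An Obstruction to Tightness at All Stable Models}

The last condition in \eqref{eq:small} cannot be removed by a better choice of convex bound. The proof uses the turning number of a plane curve \cite{Whitney}. For other topological obstructions to convexification, see \cite{LMIobs}.

\begin{thm}\label{thm:obstruction}
Let $\dot x=a_0(x)$, $y=x$ be a planar system with an exponentially stable cycle $\Gamma$. Let the record $\tx=\ty$ be a solution that starts off $\Gamma$ and converges to it. There are a smooth field $a_1$ and constants $\kappa_0,\kappa_1>0$ such that:
\begin{enumerate}
\item Both fields satisfy Assumption \ref{ass:ref} with a common $K$ containing the record. For both, $\|d\|$ and $\mathfrak D$ stay bounded as $T\to\infty$.
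\item Let $B\ge\inf_\tau\mathfrak E_\tau$ be a convex function on a convex set of smooth pairs $(E,f)$, with $E$ everywhere nonsingular. If $(E_0,E_0a_0)$ and $(E_1,E_1a_1)$ belong to this set, then
\[
\max_{i=0,1}B(E_i,E_ia_i)\ge\kappa_0T-\kappa_1 .
\]
\end{enumerate}
The function $B$ and its domain may depend on the record and on $T$, and $E$ need not be symmetric.
\end{thm}

\begin{prf}
Choose flow-box coordinates centered at $\tx(0)$, in which $a_0$ is a constant positive multiple of $(1,0)$ near the square $\mathcal S=[-2,2]^2$. We may take $\mathcal S$ inside the basin of $\Gamma$ and disjoint from $\Gamma$.

Let $\psi$ be a smooth function with $\psi=0$ on $[0,\frac12]$ and $\psi=1$ on $[1,\infty)$. In complex notation, let $\phi(z)=ze^{2\pi i\psi(|z|)}$. This map extends to a diffeomorphism of the plane that is the identity off the annulus $\frac12<|z|<1$. Let $a_1$ be the push-forward of $a_0$ by $\phi$.

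Let $K$ be the closure of the forward orbit of $\mathcal S$ under $a_0$. It is compact, lies in the basin, and satisfies $\phi(K)=K$. The simulation of $a_1$ is $\phi(\tx(t))$, and $\tx(t)\notin\mathcal S$ for all large $t$. This proves 1).

For $\sigma\in[0,1]$, let $a_\sigma$ be the vector field of the model $(1-\sigma)(E_0,E_0a_0)+\sigma(E_1,E_1a_1)$. It equals $a_0$ off the annulus. Suppose that for every $\sigma$ its solution from the origin reaches $\partial\mathcal S$. The first contact is then a transversal crossing of the right edge, so its time is continuous in $\sigma$.

The velocity never vanishes along this arc, and has direction $(1,0)$ at both ends. Its total turning is thus a continuous function of $\sigma$ with values in $2\pi\mathbb Z$. For $\sigma=0$ the turning is $0$. For $\sigma=1$ the arc is $\varrho\mapsto\varrho e^{2\pi i\psi(\varrho)}$. Its tangent $(1+2\pi i\varrho\,d\psi/d\varrho)e^{2\pi i\psi}$ turns by $2\pi$, a contradiction.

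So for some $\sigma$ the simulation stays in $\mathcal S$ forever. For that model and every $\tau$,
\[
\mathfrak E_\tau\ge\int_0^T\operatorname{dist}(\tx,\mathcal S)^2dt\ge\kappa_0T-\kappa_1 .
\]
Convexity of $B$ now gives 2).
\end{prf}

\section{On the Existence of Stable Limit Cycles for Feasible Models}\label{sec:cycle}

The hypotheses of the next result are the constraints of the program, together with conditions on the record alone.

\begin{thm}\label{thm:cycle}
Suppose that $\tu=u_0$ is constant, $\tx(T)=\tx(0)$, and the curve $\tx$ has diameter greater than $2r$. Let (C1)--(C3) hold. Then $\Omega=\bigcup_t\Omega_t$ is forward invariant for the model \eqref{eq:model} with input $u_0$. It contains a nonconstant, exponentially orbitally stable periodic solution, whose orbit attracts every solution in $\Omega$. In particular, $\Omega$ contains no other periodic orbit and no equilibrium.
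\end{thm}

\begin{prf}
Extend the record periodically, and note that $\Omega_T=\Omega_0$. By the proof of Theorem \ref{thm:bound}, a locked solution starting in $\Omega_{t_0}$ at time $t_0$ lies in $\Omega_t$ for all $t\ge t_0$. Since $\frac12\le v\le\frac32$, it is a reparametrization of an entire forward solution of the model. Hence $\Omega$ is forward invariant.

Differentiating $E(\xi)\dot\Delta=\rho$ with respect to the initial condition gives the variational equation
\[
E(\xi)\dot\delta+E_{[\delta]}(\xi)\dot\Delta=\frac{\partial\rho}{\partial\Delta}\delta .
\]
By \eqref{eq:vel} we may put $p=\dot\Delta$ in (C3), which then reads
\begin{equation}\label{eq:contr}
\frac{d}{dt}\,\delta'E(\xi)\delta\le-\lambda\,\delta'E(\xi)\delta .
\end{equation}

Let $\Psi:\Omega_0\to\Omega_0$ be the time-$T$ map of the locked system. By \eqref{eq:contr}, the Jacobian of $\Psi^j$ is $O(e^{-\lambda jT/2})$ on the convex compact set $\Omega_0$. Some iterate is therefore a contraction. So $\Psi$ has a unique fixed point $x^\star$, which attracts all of $\Omega_0$.

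The locked solution through $x^\star$ is periodic and stays within $r$ of $\tx(t)$. The diameter condition shows that it is not constant. The model solution through $x^\star$ is thus nonconstant and periodic, with a period $T^\star=\int_0^Tv\,dt$. Its orbit attracts $\Omega$.

Finally, $\Psi(x)$ is the model flow applied to $x$ for a time that depends smoothly on $x$. Its Jacobian at $x^\star$ and the monodromy matrix over $T^\star$ therefore induce the same map modulo the flow direction. The $n-1$ transverse multipliers over $T^\star$ have modulus at most $e^{-\lambda T/2}$. This implies exponential orbital stability \cite[Ch.~VI]{Hale}.
\end{prf}

\begin{rem}
The derivative of $v$ enters (C3) only through a term proportional to $\delta'f$. So \eqref{eq:contr} implies transverse contraction \cite{MS} of the model in the metric $E$, for the directions with $\delta'E\dot x=0$. Transversality here refers to the model's own velocity, and the condition holds throughout $\Omega$.
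\end{rem}

A measured record rarely closes exactly. If the input is constant on $[t_1,t_2]$, we can also impose (C1)--(C3), with $\nu=0$, on the closed record
\[
\hat x(t)=\tx(t)+\frac{t-t_1}{t_2-t_1}\big(\tx(t_1)-\tx(t_2)\big),\qquad t\in[t_1,t_2].
\]
Nothing is added to the objective. The two records share the ellipsoid $\Omega_{t_1}$, so the simulation of Theorem \ref{thm:bound} enters the basin of the certified cycle. The feasible $E,f,c$ of Theorem \ref{thm:tight} do not depend on the record. Hence \eqref{eq:oracle} remains valid whenever $\hat x$ also satisfies \eqref{eq:small}.

\section{Implementation as a Semidefinite Program}\label{sec:sdp}

Let the record be the linear interpolant of samples on $N$ intervals, each of length at most one. Take $E,f,g$ polynomial and $\nu$ piecewise polynomial. On each interval introduce a polynomial slack $\sigma_i(t)\ge\ell+W$, and minimize $\sum_i\int\sigma_i\,dt$. After each interval is rescaled to $[-1,1]$, every constraint is a polynomial inequality on a fixed product of balls and spheres.

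We use the following form of Putinar's theorem, due to Nie and Schweighofer \cite{NS}. Fix polynomials $g_j(z)$, and call $S_0+\sum_jS_jg_j$ a {\em certificate} if each $S_j$ is a sum of squares. Suppose that $R-|z|^2$ has a certificate for some $R$, as it does for products of balls and spheres. Then every polynomial that is positive on $\{z:g_j(z)\ge0\text{ for all }j\}$ has a certificate. Its degree is bounded in terms of the $g_j$, the degree of the polynomial, and the ratio of its coefficient norm to its minimum on that set.

We require a certificate for each inequality, with a positive margin for the strict ones. We also require $E$ minus a positive multiple of $I$ to be a sum of squares. All degrees are limited by a number $D$.

The only term that is not linear in the unknowns is $|g-\ty|^2$. Write it as $|GZ|^2$, where $Z$ is a vector of monomials and $G$ is affine in the unknowns. Moving it into $S_0$ gives a Gram matrix constraint $X\ge G'G$, which is a linear matrix inequality by the Schur complement.

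For fixed $D$ the result is a semidefinite program of size $O(N)$. Every feasible point satisfies (C1)--(C3), including between samples, and its objective is at least $J$. The degree need not grow with the record.

\begin{prop}
In Theorem \ref{thm:tight}, let $a,h$ be polynomial. Fix the parameters, $\theta$ and $\epsilon>0$. There is $D$ such that, for every sampled record satisfying \eqref{eq:small} and $|\eta|\le1$, the semidefinite program has a feasible point with objective at most the right side of \eqref{eq:oracle} plus $\epsilon T$.
\end{prop}

\begin{prf}
Use the point constructed in Theorem \ref{thm:tight}. In the filtered case, $\dot m^\star=d-m^\star$ is uniformly Lipschitz in rescaled time. On each interval, replace it by a polynomial approximation with the same mean. This preserves continuity of $m^\star$. It also achieves any prescribed uniform accuracy in $m^\star$ and $\dot m^\star$ at a degree independent of the record. So we can keep $|m^\star|\le2r$ and increase the final bound by at most $\epsilon T/2$.

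Let $\sigma_i$ be $1+\theta$ times the right side of \eqref{eq:point}, plus $(1+\theta^{-1})|\eta|^2+\epsilon/2$. All the polynomials to be certified now have uniformly bounded degrees and coefficients. By steps 2 and 3 of that proof, they also have a uniform positive lower bound. The cited theorem gives a common $D$. Positivity of $E$ is certified by its form in Lemma \ref{lem:metric}.
\end{prf}

\section{An Analytic Example}\label{sec:ex}

Take $E=I$, $g=x$ and $f=(-x_2,x_1)'+(1-|x|^2)x$. Let the record be $\tx=\ty=(\cos\omega t,\sin\omega t)'$, with $\omega=1+\epsilon$ and $0<|\epsilon|\le0.07$. The ordinary simulation error grows like $2T$.

Choose $k=2/\omega$, $r=0.1$, $s=1$, $\lambda=1/3$, $c=0.009$, $\nu=0$ and $\beta=0$. By rotational symmetry it suffices to check $t=0$. There $v=1-2\Delta_2$, and the symmetric part of $\partial\rho/\partial\Delta$ equals $-2I$ at $\Delta=0$.

On the ball $|\Delta|\le r$, the symmetric part of $\partial f/\partial x$ changes by at most $6.3|\Delta|$, and $f$ changes by at most $3.31|\Delta|$. The symmetric part of $\partial\rho/\partial\Delta$ is therefore at most $(-2+18.2|\Delta|)I$. This gives (C3), and also
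\[
2\Delta'\rho\le2|\epsilon||\Delta|-2|\Delta|^2 .
\]
Then (C2) follows from $\frac35\epsilon^2\le\lambda c$, and (C1) follows from $|\rho|<1$.

Maximizing over $\Delta$ and $m$ gives $J\le(\epsilon^2+1/\mu)T$. The constraints thus tolerate a frequency error of 7\%. Applied to one revolution of the record, Theorem \ref{thm:cycle} certifies the limit cycle.

\section{Conclusions}\label{sec:conc}

Fixing the time reparametrization as a feedback law leads to a convex bound on the nonlinear orbital simulation error, and to convex constraints that guarantee a stable limit cycle. At any stable system with uniformly small equation error, the bound on state and timing error is accurate to a horizon-independent factor. Its gain from equation error can be brought arbitrarily close to the optimum.

The guarantees apply in a tube around the record, and varying inputs are reparametrized together with the output. The constants and degrees in the tightness results depend on the reference system, so in practice the design parameters must be searched over. Theorem \ref{thm:bound} is valid for every choice at which the program is feasible. We have not tested the method on experimental data.

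\appendix[A Technical Lemma]

\begin{lem}\label{lem:metric}
Let Assumption \ref{ass:ref} hold and let $k>0$. Then $\gamma_k<\infty$. For each $\gamma>\gamma_k$ there are $\alpha,e_0>0$ and a symmetric polynomial matrix $S$ such that $E=E_\star:=e_0I+S^2$ satisfies
\begin{equation}\label{eq:metric}
\delta'E_{[a]}\delta+2\delta'E(A_k\delta+w)+|H\delta|^2\le\gamma^2|w|^2-4\alpha(|\delta|^2+|w|^2)
\end{equation}
for all $x\in K$ and all $\delta,w\in\mathbb R^n$, with $u=u_0$.
\end{lem}

\begin{prf}
{\em 1) Uniform stability of \eqref{eq:lin} with $w=0$.} At a limiting equilibrium, $A_k=A$ is Hurwitz. Along a limiting periodic orbit, $\delta=a\exp(-k\int_0^t|a|^2dt)$ is a decaying solution. By \eqref{eq:shift}, the dynamics modulo $a$ are those of $\dot\delta=A\delta$. So all $n$ multipliers lie inside the unit circle.

An exponentially stable cycle has asymptotic phase \cite[Ch.~VI]{Hale}. Along any solution in $K$, the matrix $A_k(x(t))$ is therefore an exponentially stable constant or periodic matrix plus a term tending to zero. Hence its transition matrix $\Phi(t,x(0))$ tends to zero.

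For each $x\in K$, choose $t_x>0$ with $|\Phi(t_x,x)|<\frac12$. This inequality persists near $x$. Take a finite subcover of $K$ and concatenate, using forward invariance. We find that $\Phi(t,x)$ decays exponentially, uniformly on $K$.

In particular, $\gamma_k<\infty$. For small $\epsilon>0$ and $Q=H'H+\epsilon I$, the gain from $w$ to $Q^{1/2}\delta$ is at most some $\bar\gamma<\gamma$.

{\em 2) A Riccati equation.} For $x\in K$ and a horizon $\sigma$, solve
\[
-\dot X=A_k'X+XA_k+Q+\gamma^{-2}X^2,\qquad X(\sigma)=0,
\]
backwards along the solution starting at $x$. On any interval of existence $[t,\sigma]$, completing the square gives
\[
\delta(t)'X(t)\delta(t)=\max_w\int_t^\sigma\big(\delta'Q\delta-\gamma^2|w|^2\big)\,dt .
\]
Taking $w=0$ shows that $X(t)>0$ for $t<\sigma$. By step 1, the maximum is at most
\[
\sup_{z\ge0}\big\{(C_2|\delta(t)|+\bar\gamma z)^2-\gamma^2z^2\big\}=C_3|\delta(t)|^2,
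\]
with constants independent of $x$, $t$ and $\sigma$. So $X$ exists on $[0,\sigma]$.

Put $P(\sigma,x)=X(0)$, so that $0\le P\le C_3I$. By smooth dependence on parameters, $P$ is smooth near $[0,\sigma_0]\times K$ for each $\sigma_0$. Differentiating $P(\sigma-t,x(t))=X(t)$ at $t=0$ gives
\[
\frac{\partial P}{\partial\sigma}=P_{[a]}+A_k'P+PA_k+Q+\gamma^{-2}P^2 .
\]

{\em 3) Averaging.} Let $\bar P>0$ be the mean of $P$ over $\sigma\in[0,\sigma_0]$. By Jensen's inequality, $\bar P^2$ is at most the mean of $P^2$. For $\sigma_0>C_3/\epsilon$ we obtain
\[
\bar P_{[a]}+A_k'\bar P+\bar PA_k+H'H+\gamma^{-2}\bar P^2\le(C_3/\sigma_0-\epsilon)I<0\quad\text{on }K .
\]
Completing the square in $w$ and using compactness gives \eqref{eq:metric} for $\bar P$, with some $\alpha>0$.

Choose $e_0>0$ with $\bar P>e_0I$ on $K$. The smooth matrix $(\bar P-e_0I)^{1/2}$ can be approximated in $C^1$ near $K$ by a symmetric polynomial matrix $S$. For a sufficiently close approximation, $e_0I+S^2$ satisfies \eqref{eq:metric} with $\alpha$ halved.
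\end{prf}

\end{document}
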